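\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\MMS}{\mathsf{MMS}}

\begin{document}
\title{Maximin Shares with Restricted Additive Valuations:\\
Non-existence and a Dichotomy for Approval Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a platform that distributes shared equipment, each item has a known value and each participant marks the items she can use. An item is worth its value to those who marked it and nothing to the others. These are restricted additive valuations, also called cost utilities. Maximin share (MMS) allocations of such goods were known to exist for three agents and for laminar approval sets, and the general case was open. For the analogous model of chores, Lin, Wu and Zhou proved that MMS allocations always exist.

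We show that for goods they need not exist, for every $n\ge 13$ agents and with only three distinct approval sets. We also identify the obstruction, a pattern on three agents and three goods called a domino. Every instance without a domino has an MMS allocation of maximum social welfare, for any number of agents. Hence a family of admissible approval sets guarantees MMS, for all values and all choices of sets by the agents, if and only if it contains no domino. Finally, we show that the MMS guarantee for restricted additive chores can fail when each chore must go to $k\ge2$ distinct agents and $n>4k(k+1)$.
\end{abstract}

\section{Introduction}

Suppose that a set $M$ of indivisible items is to be divided among a set $N$ of $n$ agents. The maximin share (MMS) of Budish~\cite{Budish} is the value an agent can secure by splitting the items into $n$ bundles and taking the worst one. An allocation is MMS if every agent does at least this well. Under general additive functions such allocations need not exist, either for goods~\cite{KPW} or for chores~\cite{ARSW}. It is therefore a basic question which restrictions on preferences restore the guarantee.

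\paragraph{Restricted Additive Functions.}
The standard counterexamples~\cite{KPW,FST} rely on agents who disagree slightly about what an item is worth. The restricted additive model excludes such disagreement. Every item has one inherent value, and agents differ only in which items matter to them. The model is familiar from the Santa Claus problem~\cite{BS} and from work on envy-freeness up to any item (EFX)~\cite{ARS}. It contains both identical and binary additive valuations, and MMS allocations exist in each of these classes (see~\cite{BL} for the binary case).

\paragraph{MMS Allocations for Goods.}
Botan, Ritossa, Suzuki and Walsh~\cite{BRSW} proved that three agents with restricted additive valuations always have an MMS allocation, although three general additive agents may not. They also proved existence for any number of agents whose approval sets are pairwise nested or disjoint. Their work leaves open whether MMS allocations exist throughout the model.

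\paragraph{MMS Allocations for Chores.}
Lin, Wu and Zhou~\cite{LWZ} settled the corresponding question for chores. They showed that restricted additive costs always admit an allocation that is MMS and EFX and has at most twice the optimal social cost. Their motivating example is peer review, where a reviewer incurs no cost for papers she has bid on. Their theorem raises two questions. Does its MMS guarantee hold for goods? And does it hold when every paper needs several reviewers, as is usual in peer review?

\subsection{Discussion on Existing Algorithms}

The algorithm of~\cite{LWZ} starts from an MMS partition of the chores that are costly to everybody. This is enough for MMS, since every other chore is free for some agent. For goods, the analogous first step is to take an MMS partition of the goods approved by everybody. Table~\ref{tab:easy} shows that this can be a mistake.

\begin{table}[h]
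\centering
\begin{tabular}{lcc}
\toprule
\textbf{Agent} & each of $e_1,\dots,e_6$ & $e_7$\\
\midrule
1, 2 & $1$ & $3$\\
3 & $1$ & $0$\\
\bottomrule
\end{tabular}
\caption{The common goods should not be divided evenly.}\label{tab:easy}
\end{table}

The maximin shares are $3$, $3$ and $2$. If each agent gets two common goods, then agent $1$ or agent $2$ ends with value $2$. An MMS allocation is obtained by following agent $1$'s own partition, in which $e_7$ forms a bundle by itself.

\begin{observation}\label{obs:uneven}
The right partition of the shared goods may depend on goods that only some of the agents approve.
\end{observation}

We must therefore decide whose partition to follow. For three agents, Botan et al.~\cite{BRSW} do so by comparing one score per agent. With more agents, overlapping groups share different sets of goods, and the decisions for these sets interact. Table~\ref{tab:domino} shows the pattern that turns out to matter. As a bipartite graph it consists of two $4$-cycles with a common edge, and is known as a \emph{domino}.

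\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Agent} & $e$ & $f$ & $g$\\
\midrule
$i$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
$j$ & $\checkmark$ & $\checkmark$ & $-$\\
$\ell$ & $\checkmark$ & $-$ & $\checkmark$\\
\bottomrule
\end{tabular}
\caption{A domino. A check mark denotes approval and a dash its absence.}\label{tab:domino}
\end{table}

\subsection{Our Results}

We answer both questions negatively, and for goods we determine exactly which approval domains retain the guarantee. An approval domain specifies which combinations of categories of goods an agent may approve (Definition~\ref{def:domain}).

\medskip\noindent
{\bf Main Result} (Theorems~\ref{thm:exist}, \ref{thm:goods} and~\ref{thm:dichotomy}){\bf .}
{\em For every $n\ge13$, there is an instance of goods with $n$ restricted additive agents and three distinct approval sets that has no MMS allocation. Every restricted additive instance of goods without a domino has an MMS allocation of maximum social welfare. Consequently, for each $n\ge13$, an approval domain guarantees MMS for $n$ agents if and only if it is domino-free.}

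\medskip
The positive part holds for all $n$ and all inherent values. It covers the laminar approval sets of~\cite{BRSW}, as well as each of the following cases:
\begin{itemize}
\item there are only two distinct approval sets, so three is the least possible number in a counterexample;
\item more generally, every good lies in at most two distinct approval sets, each of which may be held by many agents;
\item for any two goods, the groups of agents approving them are nested or disjoint, as when each good belongs to a unit of a hierarchical organization.
\end{itemize}
On domino-free instances we also compute $(1-\epsilon)$-MMS allocations in polynomial time for every fixed $\epsilon>0$ (Section~\ref{sec:poly}).

For chores, the MMS guarantee of~\cite{LWZ} is specific to one review per paper. For every $k\ge2$ and $n>4k(k+1)$, we give an instance with $k$ reviews per paper that has no MMS assignment, although only $k+1$ reviewers place any bids (Theorem~\ref{thm:reviews}).

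Following Observation~\ref{obs:uneven}, our algorithm selects one agent's partition for each intersection of approval sets. As in~\cite{LWZ}, bundles are formed before their owners are decided. Each agent gives up some bundles of her own partition. When there is no domino, she gives up at most one for each competitor, so one remains. The idea of giving up the bundles that use the most shared value appears for three agents in~\cite[Lemma~2]{BRSW}.

Our counterexamples use common items that admit only a few nearly balanced partitions. This device goes back to Kurokawa, Procaccia and Wang~\cite{KPW}; see also~\cite{FST}. Those constructions perturb the values separately for different agents, which our model forbids. We instead prescribe the bundle values of every nearly balanced partition, and create the conflict through additional items that matter only to some agents.

\subsection{Other Related Works}

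\paragraph{Exact MMS Allocations.}
Existence is known for values in $\{0,1,2\}$~\cite{AMNS}, for weakly lexicographic valuations~\cite{EPS}, and for matroid-rank valuations~\cite{BV}. Christodoulou and Mastrakoulis~\cite{CM} proved it for additive valuations when each good is relevant to at most two agents. Our theorem allows two \emph{types} of agents per good but needs common values. Without common values, two types already suffice for non-existence~\cite{FST}.

\paragraph{Relaxations and Other Models.}
For general additive goods, Feige and Grinberg~\cite{FG} showed that all agents can receive the share defined by $n+O(\log^2n)$ bundles, and Ezra and Garbuz~\cite{EG} strengthened the impossibility bounds for multiplicative approximation. Our model of multiple reviews is the model of items with copies of Gafni, Huang, Lavi and Talgam-Cohen~\cite{GHLT}.

\section{Preliminary}

We write $[t]=\{1,\dots,t\}$ and $N=[n]$. Until Section~\ref{sec:reviews} the items are goods. Every function on items is extended additively to sets. A partition is an indexed list of disjoint bundles with a given union, and bundles may be empty. An allocation $\bX=(X_1,\dots,X_n)$ is a partition of $M$ in which agent $i$ receives $X_i$.

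\begin{definition}[Restricted Instances]
In a restricted instance, each good $e$ has an inherent value $v(e)>0$ and each agent $i$ has an approval set $A_i\subseteq M$. Her value for a bundle $B$ is $v_i(B)=v(B\cap A_i)$.
\end{definition}

\begin{definition}[MMS]
For an integer $d\ge1$, let
\[
\MMS_i^d=\max_{(B_1,\dots,B_d)}\ \min_{j\in[d]}v(B_j),
\]
where the maximum ranges over partitions of $A_i$. Let $\MMS_i=\MMS_i^n$. An allocation $\bX$ is $\alpha$-MMS if $v_i(X_i)\ge\alpha\cdot\MMS_i$ for all $i$, and MMS if this holds with $\alpha=1$.
\end{definition}

Merging bundles shows that $\MMS_i^d\ge\MMS_i$ for $d\le n$. The social welfare of $\bX$ is $\sum_i v_i(X_i)$. It is maximum exactly when every good approved by someone goes to an agent who approves it. Such an allocation is Pareto optimal.

A family of sets is \emph{laminar} if any two of its members are nested or disjoint.

\begin{definition}[Domino-free]
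A restricted instance is domino-free if, for every agent $i$, the family $\{A_i\cap A_j:j\in N\}$ is laminar.
\end{definition}

The sets $A_i\cap A_j$ and $A_i\cap A_\ell$ are neither nested nor disjoint precisely when there are goods $e,f,g$ as in Table~\ref{tab:domino}. Thus the definition forbids exactly that pattern.

\begin{definition}[Approval Domains]\label{def:domain}
An approval domain is a family $\cD$ of subsets of a finite set of categories. An instance of $\cD$ is formed as follows. Each category receives any finite number of goods, possibly none, with arbitrary positive values. Each agent then selects any member of $\cD$ and approves exactly the goods in its categories. The domain is domino-free if $\{D\cap D':D'\in\cD\}$ is laminar for every $D\in\cD$.
\end{definition}

\section{MMS Allocations for Domino-Free Instances}\label{sec:exist}

We prove a guarantee stronger than MMS, in which an agent counts only those agents with whom she competes. Let
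\[
d_i=1+\bigl|\{j\ne i:A_j\cap A_i\neq\emptyset\}\bigr|\le n.
\]

\begin{theorem}\label{thm:exist}
Every domino-free restricted instance has an allocation $\bX$ of maximum social welfare with $v_i(X_i)\ge\MMS_i^{d_i}\ge\MMS_i$ for all $i\in N$.
\end{theorem}

An agent with $A_i=\emptyset$ has share zero and affects no other $d_j$. We therefore assume that all approval sets are nonempty. We first organize the goods according to who shares them.

\begin{definition}
A \emph{block} is a nonempty set of the form $A_i\cap A_j$, where $i=j$ is allowed. A \emph{node} is a block or an agent. For a block $S$ and an agent $i$, define
\[
G(S)=\{j:S\subseteq A_j\},\quad d(S)=|\{j:S\cap A_j\ne\emptyset\}|,\quad G(i)=\{i\},\quad d(i)=d_i.
\]
The \emph{suppliers} of a block $S$ are the maximal blocks strictly contained in $S$. The only supplier of agent $i$ is the block $A_i$. A node is a \emph{client} of each of its suppliers. The \emph{core} $S^\circ$ of a block $S$ consists of the goods of $S$ that lie in none of its suppliers.
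\end{definition}

The next lemma is the only place where we use the absence of dominoes. Its first two parts are closely related to the structure of maximal bicliques in domino-free graphs studied by Amilhastre, Vilarem and Janssen~\cite{AVJ}.

\begin{lemma}\label{lem:structure}
In a domino-free instance the following hold.
\begin{enumerate}
\item[(a)] The suppliers of a block are pairwise disjoint. The cores of distinct blocks are disjoint.
\item[(b)] For every block $S$, the sets $G(u)$, over all clients $u$ of $S$, partition $G(S)$.
\item[(c)] For every node $u$,
\[
\sum_{T\text{ supplier of }u}\bigl(d(T)-|G(u)|\bigr)=d(u)-|G(u)|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a block $S=A_a\cap A_b$ is contained in $A_i$. Then $S=(A_i\cap A_a)\cap(A_i\cap A_b)$, and by laminarity $S$ equals one of these two sets. So the blocks contained in $A_i$ are exactly the nonempty sets $A_i\cap A_j$. This gives two facts.
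\begin{enumerate}
\item[(F1)] The blocks contained in any one approval set form a laminar family.
\item[(F2)] If $S$ is a block and $S\cap A_j\ne\emptyset$, then $S\cap A_j$ is a block. Indeed, for $i\in G(S)$ it is the smaller of the nested blocks $S$ and $A_i\cap A_j$.
\end{enumerate}

(a) Distinct suppliers of a block are not nested, so they are disjoint by (F1). Now let $e\in S^\circ$. If agent $j$ approves $e$, then $S\cap A_j$ is a block containing $e$ by (F2). It cannot lie in a supplier of $S$, so it equals $S$. Hence the agents approving $e$ are exactly those in $G(S)$. Since $S=\bigcap_{j\in G(S)}A_j$, the good $e$ determines $S$.

(b) Clearly $G(u)\subseteq G(S)$ for every client $u$. Fix $i\in G(S)$. If $A_i=S$, then the agent $i$ is the only client whose group contains $i$. Otherwise, by (F1), the blocks $U$ with $S\subsetneq U\subseteq A_i$ form a nonempty chain. Its least member is the only client whose group contains $i$.

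(c) For an agent $i$ the identity says $d(A_i)=d_i$. Let $u$ be a block $S$. The right side counts the agents $j\notin G(S)$ with $S\cap A_j\ne\emptyset$. The term for $T$ counts the agents $j\notin G(S)$ with $T\cap A_j\neq\emptyset$. For each agent $j$ counted on the right, $S\cap A_j$ is a block strictly contained in $S$. It lies in one supplier and, by (a), meets no other. Hence the two sides agree.
\end{proof}

\subsection{Description of the Algorithm}

The input consists of a partition $\bB^i$ of $A_i$ into $d_i$ bundles for every agent $i$. The algorithm makes three passes over the blocks. We check in Section~\ref{sec:fair} that all its choices are possible.

\paragraph{Phase 1: Choose a partition for each block.}
Process the blocks in order of decreasing cardinality. When block $S$ is reached, each client $u$ already has a partition $\bB^u=(B^u_j)_j$. Let $\theta(u,S)$ be the $(d(S)-|G(u)|+1)$-th largest of the numbers $v(B^u_j\cap S)$, counted with multiplicity. Choose a client $w$ that maximizes this quantity, and call it the \emph{leader} of $S$. Set
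\[
\theta(S)=\theta(w,S),\qquad B^S_j=B^w_j\cap S\quad\text{for every index $j$ of $\bB^w$}.
\]
Thus $\bB^S$ is a partition of $S$ with the same index set as $\bB^w$.

\paragraph{Phase 2: Reserve bundles.}
For each node $u$ and each supplier $S$ of $u$, we define a set $R(u,S)$ of indices of $\bB^u$. The union of these sets over all suppliers of $u$ is denoted by $R(u)$, and its elements are called \emph{reserved}.

Process the blocks in order of increasing cardinality. When block $S$ is reached, $R(S)$ is already defined. Let $w$ be the leader of $S$. Choose a set $H(S)$ of exactly $|G(S)|-|G(w)|$ indices $j\notin R(S)$ with $v(B^S_j)\ge\theta(S)$. Set
\[
R(w,S)=R(S)\cup H(S),\qquad R(u,S)=\{j:v(B^u_j\cap S)>\theta(S)\}\quad\text{for each client }u\ne w.
\]

\paragraph{Phase 3: Assign the goods.}
For each node $u$ we define a map $\pi_u$ from $G(u)$ to the indices of $\bB^u$. Each agent $i$ picks any index $\pi_i(i)\notin R(i)$. Then process the blocks in order of decreasing cardinality. For a block $S$ with leader $w$, let $\pi_S$ agree with $\pi_w$ on $G(w)$, and let it map $G(S)\setminus G(w)$ bijectively onto $H(S)$. Agent $i$ receives
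\[
Y_i=\bigcup_{\text{blocks }S\subseteq A_i}\bigl(B^S_{\pi_S(i)}\cap S^\circ\bigr).
\]
Finally, give each remaining good to an agent who approves it, or to any agent if nobody does. Call the resulting allocation $\bX$.

\subsection{Fairness Guarantee}\label{sec:fair}

We begin by showing that no node runs out of bundles.

\begin{lemma}\label{lem:defined}
All three phases are well defined. For every node $u$, we have $|R(u)|\le d(u)-|G(u)|$, and the map $\pi_u$ is injective and avoids $R(u)$.
\end{lemma}
\begin{proof}
Every block has a client by Lemma~\ref{lem:structure}(b). If $u$ is a client of $S$, then $1\le|G(u)|\le d(S)\le d(u)$. By induction along Phase~1, every partition $\bB^u$ has at least $d(u)$ indices. Hence all the numbers $\theta(u,S)$ exist.

For Phase~2, we show by induction on $|S|$ that $H(S)$ can be chosen and that
\begin{equation}\label{eq:reserve}
|R(u,S)|\le d(S)-|G(u)|\qquad\text{for every client $u$ of $S$}.
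\end{equation}
The induction hypothesis for the suppliers of $S$, together with Lemma~\ref{lem:structure}(c), gives $|R(S)|\le d(S)-|G(S)|$. This includes the case where $S$ has no supplier. Let $w$ be the leader of $S$. By the definition of $\theta(S)$, more than $d(S)-|G(w)|$ indices satisfy $v(B^S_j)\ge\theta(S)$. So more than $|G(S)|-|G(w)|$ of them lie outside $R(S)$, and $H(S)$ exists. Moreover,
\[
|R(w,S)|\le\bigl(d(S)-|G(S)|\bigr)+\bigl(|G(S)|-|G(w)|\bigr)=d(S)-|G(w)|.
\]
For any other client $u$ we have $\theta(u,S)\le\theta(S)$. Thus at most $d(S)-|G(u)|$ of the numbers $v(B^u_j\cap S)$ exceed $\theta(S)$. This proves~\eqref{eq:reserve}. Summing over suppliers gives the bound on $|R(u)|$ for every node.

In particular $|R(i)|\le d_i-1$, so every agent has an unreserved index in Phase~3. Consider a block $S$ with leader $w$. By induction along Phase~3, $\pi_w$ is injective and avoids $R(w)$, which contains $R(S)\cup H(S)$. The other agents of $G(S)$ are mapped bijectively onto $H(S)$, which is disjoint from $R(S)$. Hence $\pi_S$ is injective and avoids $R(S)$.
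\end{proof}

The cores are disjoint and every $\pi_S$ is injective. Therefore the sets $Y_i\subseteq A_i$ are pairwise disjoint. Next we show that an agent loses no value when we pass from a client to its supplier.

\begin{lemma}\label{lem:step}
If $u$ is a client of $S$ and $i\in G(u)$, then $v\bigl(B^S_{\pi_S(i)}\bigr)\ge v\bigl(B^u_{\pi_u(i)}\cap S\bigr)$.
\end{lemma}
\begin{proof}
If $u$ is the leader of $S$, the two sets are equal. Otherwise $i$ is outside the leader's group by Lemma~\ref{lem:structure}(b). Then $\pi_S(i)\in H(S)$, so the left side is at least $\theta(S)$. Since $\pi_u(i)\notin R(u,S)$, the right side is at most $\theta(S)$.
\end{proof}

\begin{lemma}\label{lem:value}
Every agent $i$ satisfies $v(Y_i)\ge v\bigl(B^i_{\pi_i(i)}\bigr)$.
\end{lemma}
\begin{proof}
We show by induction on $|S|$ that $v(Y_i\cap S)\ge v\bigl(B^S_{\pi_S(i)}\bigr)$ for every block $S\subseteq A_i$. Write $B=B^S_{\pi_S(i)}$. The block $S$ is the disjoint union of its core and its suppliers $T$. Hence
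\begin{align*}
v(Y_i\cap S)&=v(Y_i\cap S^\circ)+\sum_T v(Y_i\cap T)\\
&\ge v(B\cap S^\circ)+\sum_T v\bigl(B^T_{\pi_T(i)}\bigr)
\ge v(B\cap S^\circ)+\sum_T v(B\cap T)=v(B).
\end{align*}
The first inequality uses the definition of $Y_i$ and the induction hypothesis. The second uses Lemma~\ref{lem:step}. To finish, take $S=A_i$ and apply Lemma~\ref{lem:step} to its client $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Run the algorithm with partitions $\bB^i$ that attain $\MMS_i^{d_i}$. Lemma~\ref{lem:value} gives $v_i(X_i)\ge v(Y_i)\ge\MMS_i^{d_i}$. Every approved good goes to an agent who approves it, so the social welfare is maximum.
\end{proof}

\subsection{Polynomial-Time Algorithm}\label{sec:poly}

There are at most $n^2$ blocks, and each partition has at most $n$ bundles. The three phases thus take polynomial time. The only hard step is finding optimal input partitions, which is NP-hard even for two identical agents. Woeginger~\cite{Woe} gave, for each fixed $\epsilon>0$, a polynomial-time algorithm that splits given positive numbers into a given number of groups so that the least group sum is at least $1-\epsilon$ times the optimum. Lemma~\ref{lem:value} holds for arbitrary input partitions, so we obtain the following.

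\begin{corollary}
For every fixed $\epsilon>0$, a $(1-\epsilon)$-MMS allocation of maximum social welfare can be computed in polynomial time for domino-free restricted instances with rational values.
\end{corollary}

\section{Non-existence of MMS Allocations}\label{sec:goods}

We now show that the pattern of Table~\ref{tab:domino}, with several agents per row and several goods per column, can rule out MMS allocations.

\begin{theorem}\label{thm:goods}
For every $n\ge13$, there is a restricted instance with $n$ agents, $n^3+3n+3$ goods and three distinct approval sets that has no MMS allocation.
\end{theorem}

\subsection{Common Items with Prescribed Partitions}

We state the construction in a form that also serves Section~\ref{sec:reviews}. A \emph{$k$-cover} of a set $C$ is a list of $n$ subsets of $C$ in which every element occurs exactly $k$ times. A $1$-cover is a partition into $n$ bundles.

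\begin{lemma}\label{lem:rigid}
Let $k,r\ge1$, $n>2k$ and $\beta>0$. Let $h^1,\dots,h^r\in\mathbb Q^n$ each have coordinate sum zero. There are a set $C$ of $\binom nk^r$ items, positive rational weights $w$ on $C$, a number $K$, and $k$-covers $\bP^1,\dots,\bP^r$ of $C$ with the following properties.
\begin{enumerate}
\item[(a)] $w(P^t_j)=K+h^t_j$ for all $t\in[r]$ and $j\in[n]$.
\item[(b)] If all bundles of a $k$-cover of $C$ have weight at least $K-\beta$, or all have weight at most $K+\beta$, then the cover is a reordering of some $\bP^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C$ consist of all tuples $a=(a_1,\dots,a_r)$ of $k$-element subsets of $[n]$. Put $P^t_j=\{a:j\in a_t\}$. Each $\bP^t$ is a $k$-cover whose bundles have $s=k|C|/n$ items. Let $W\subseteq\mathbb Q^C$ be the span of the indicator vectors of all the sets $P^t_j$.

\smallskip\noindent\emph{The weights.} Define
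\[
x(a)=\frac{n-1}{s(n-k)}\sum_{t=1}^r\sum_{j\in a_t}h^t_j .
\]
Let $a$ be uniformly random in $P^t_j$. Every coordinate other than $t$ contributes zero to the double sum in expectation. Coordinate $t$ contributes $h^t_j-\frac{k-1}{n-1}h^t_j=\frac{n-k}{n-1}h^t_j$. Hence $x(P^t_j)=h^t_j$.

Next choose $y\in W^\perp$ such that $y(B)\ne0$ for every $B\subseteq C$ with $\mathbf 1_B\notin W$. This is possible because each such $B$ excludes a proper subspace of $W^\perp$, and finitely many proper subspaces cannot cover a rational vector space. Let $\gamma=n\beta+\|x\|_1$. Choose a rational $L>0$ with $L|y(B)|>\gamma$ whenever $y(B)\neq0$, and then a rational $L'>\gamma+L\|y\|_1$. Set
\[
w(a)=L'+L\,y(a)+x(a),\qquad K=sL'.
\]
The weights are positive. Property (a) holds because $y(P^t_j)=0$.

\smallskip\noindent\emph{A single bundle.} Let $B$ be a bundle of a cover as in (b). The bundles of any $k$-cover have total weight $k\,w(C)$, which equals $nK$ by (a). Either hypothesis of (b) therefore gives $|w(B)-K|\le n\beta$. We have
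\[
w(B)-K=L'(|B|-s)+L\,y(B)+x(B).
\]
The choice of $L'$ forces $|B|=s$. The choice of $L$ then forces $y(B)=0$. Thus $\mathbf 1_B\in W$, and we can write
\[
\mathbf 1_B(a)=\sum_{t=1}^r\varphi_t(a_t),\qquad\text{where }\varphi_t(U)=\sum_{j\in U}\lambda^t_j .
\]
Varying only $a_t$ shows that a nonconstant $\varphi_t$ has $\max\varphi_t-\min\varphi_t=1$. The coordinates vary independently, and $B$ is neither empty nor all of $C$. So exactly one function $\varphi_t$ is nonconstant.

For this $t$, exchanging one element of $a_t$ shows that any two coefficients $\lambda^t_j$ differ by $0$ or $\pm1$. They thus take exactly two values. Let $J$ be the set of indices with the larger value. Then $|a_t\cap J|$ takes exactly two values on $C$, and $B$ is the set where it takes the larger one.

We claim that $|J|=1$. For $k=1$ this follows from $|B|=s$. Let $k\ge2$. If $2\le|J|\le n-2$, pick two indices in $J$, two outside $J$, and a set $U$ of $k-2$ further indices. Adding two of the four picked indices to $U$ gives three different intersection sizes with $J$, a contradiction. If $|J|=n-1$, then $B$ is the complement of some $P^t_j$, and $|B|=(n-k)|C|/n>s$. This proves the claim, so $B=P^t_j$ for some $j$.

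\smallskip\noindent\emph{The whole cover.} Suppose that the cover uses $P^t_j$ exactly $m^t_j$ times. Then $\sum_t\sum_{j\in a_t}m^t_j=k$ for all $a\in C$. Exchanging one element of $a_t$ shows that $m^t_j$ does not depend on $j$. The cover has $n$ bundles, so these multiplicities are $1$ for one value of $t$ and $0$ for all others.
\end{proof}

We call $h^t_j$ the \emph{height} of the bundle $P^t_j$.

\subsection{The Hard Instance}

Fix $n\ge13$ and put $z=9(n-3)$, so that $z>6n$. There are $3n$ \emph{small} goods of value $2$, three \emph{large} goods of value $z$, and a set $C$ of common goods. The agents form three groups, as shown in Table~\ref{tab:hard}.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
\textbf{Group} & Agents & $C$ & Small goods & Large goods & MMS is at least\\
\midrule
$N_1$ & $n-4$ & $\checkmark$ & $\checkmark$ & $-$ & $K+6$\\
$N_2$ & $2$ & $\checkmark$ & $-$ & $\checkmark$ & $K+1$\\
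$N_3$ & $2$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $K+26$\\
\bottomrule
\end{tabular}
\caption{An instance with no MMS allocation.}\label{tab:hard}
\end{table}

The set $C$, its inherent values and the number $K$ come from Lemma~\ref{lem:rigid} with $k=1$, $r=3$, $\beta=3z+6n$ and
\begin{align*}
h^1&=(0,\dots,0),\\
h^2&=(1-z,\ 1-z,\ 1-z,\ \underbrace{1,\dots,1}_{n-4},\ 3z-n+1),\\
h^3&=(-z,\ -z,\ -z,\ \underbrace{27,\dots,27}_{n-3}).
\end{align*}
Each vector sums to zero, and $|C|=n^3$. We call the first three bundles of $\bP^2$ and of $\bP^3$ \emph{deep}.

\begin{lemma}\label{lem:shares}
The maximin shares satisfy the lower bounds in Table~\ref{tab:hard}.
\end{lemma}
\begin{proof}
An agent in $N_1$ adds three small goods to each bundle of $\bP^1$. An agent in $N_2$ adds one large good to each deep bundle of $\bP^2$. An agent in $N_3$ adds one large good and $13$ small goods to each deep bundle of $\bP^3$. The last partition needs $39\le3n$ small goods.
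\end{proof}

Each group obtains its bound from a different partition of $C$. We show that none of these partitions serves all three groups.

\begin{proof}[Proof of Theorem~\ref{thm:goods}]
Suppose that $\bX$ is an MMS allocation. The goods outside $C$ have total value $\beta$. By Lemma~\ref{lem:shares}, we thus have $v(X_i\cap C)\ge K-\beta$ for all $i$. By Lemma~\ref{lem:rigid}, the sets $X_i\cap C$ form a reordering of $\bP^1$, $\bP^2$ or $\bP^3$.

A deep bundle together with all small goods is worth at most $K+1-z+6n<K+1$. So the holder of a deep bundle must receive a large good and must approve it. Under $\bP^2$ or $\bP^3$, the three holders of deep bundles therefore belong to $N_2\cup N_3$ and receive one large good each. No other agent receives a large good.

\smallskip\noindent\emph{Case 1: the partition is $\bP^1$.} All heights are zero, so both agents in $N_2$ need a large good. Hence some agent in $N_3$ has none, and she needs $13$ small goods. Each agent in $N_1$ needs three. This requires $13+3(n-4)=3n+1$ small goods, which is too many.

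\smallskip\noindent\emph{Case 2: the partition is $\bP^2$.} Every agent except the holder of the last bundle has value exactly $K+1$ from common and large goods. Such an agent needs additional value at least $5$ if she is in $N_1$, and at least $25$ if she is in $N_3$. This takes $3$ and $13$ small goods, respectively. Leaving out the holder of the last bundle saves at most $13$ goods. So at least $3(n-4)+2\cdot13-13=3n+1$ small goods are again required.

\smallskip\noindent\emph{Case 3: the partition is $\bP^3$.} Since $|N_3|=2$, some deep bundle is held by an agent in $N_2$. She has one large good and does not approve small goods. Her value is $K-z+z<K+1$.

\smallskip
Each case gives a contradiction.
\end{proof}

\subsection{Characterization of Approval Domains}

\begin{theorem}\label{thm:dichotomy}
Let $\cD$ be an approval domain. If $\cD$ is domino-free, then every instance of $\cD$ has an MMS allocation. Otherwise, for every $n\ge13$, some instance of $\cD$ with $n$ agents has no MMS allocation.
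\end{theorem}
\begin{proof}
If an instance of $\cD$ contains a domino, then the categories of its three goods show that $\cD$ is not domino-free. The first statement thus follows from Theorem~\ref{thm:exist}.

If $\cD$ is not domino-free, there are $D_1,D_2,D_3\in\cD$ and categories
\[
q\in D_1\cap D_2\cap D_3,\qquad q_1\in(D_1\cap D_3)\setminus D_2,\qquad q_2\in(D_2\cap D_3)\setminus D_1.
\]
Place the common goods in $q$, the small goods in $q_1$ and the large goods in $q_2$. Leave all other categories empty, and let the agents of $N_t$ select $D_t$. This gives the instance of Theorem~\ref{thm:goods}.
\end{proof}

The characterization concerns domains. An individual instance that contains a domino may still have an MMS allocation.

\section{Chores with Multiple Reviews}\label{sec:reviews}

We return to the setting of~\cite{LWZ}. Each paper $e$ has an inherent cost $c(e)>0$. Agent $i$ has $c_i(e)=0$ if she bids on $e$, and $c_i(e)=c(e)$ otherwise. Suppose that every paper needs $k$ distinct reviewers, so that an assignment is a $k$-cover $\bX$ of the papers. As in~\cite{GHLT}, the maximin share is defined with respect to the same constraint:
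\[
\MMS_i=\min_{k\text{-covers }\bB}\ \max_{j\in[n]}c_i(B_j).
\]
The assignment is MMS if $c_i(X_i)\le\MMS_i$ for all $i$. For $k=1$ such an assignment always exists~\cite{LWZ}.

\begin{theorem}\label{thm:reviews}
For every $k\ge2$ and $n>4k(k+1)$, there is an instance with $n$ agents, restricted additive costs and $k$ reviews per paper that has no MMS assignment. In this instance only $k+1$ agents bid, and every paper receives at most one bid.
\end{theorem}
\begin{proof}
For $t\in[k+1]$, let $F_t$ be a set of $m_t$ papers of cost $2k+2-t$ each, where
\[
m_1=\dots=m_{k-1}=1,\qquad m_k=2,\qquad m_{k+1}=4.
\]
Agent $t$ bids on the papers in $F_t$, and there are no other bids. Let $F$ be the union of these disjoint sets, so that $|F|=k+5$. Put
\[
\mu=\frac{k\,c(F)}n,\qquad \mu_t=\frac{k\,c(F\setminus F_t)}n .
\]
Since $0<c(F_t)\le4(k+1)$, we have $0<\mu-\mu_t<1$.

Let $\bE^0$ be the $k$-cover of $F$ with $k$ bundles equal to $F$ and the others empty. For $t\in[k+1]$, let $\bE^t$ be a $k$-cover of $F\setminus F_t$ with at most one paper in each bundle. It exists because $n\ge k(k+4)$. The vectors given by
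\[
h^0_j=\mu-c(E^0_j),\qquad h^t_j=\mu_t-c(E^t_j)\quad(t\in[k+1])
\]
all sum to zero. Apply Lemma~\ref{lem:rigid} to these $k+2$ vectors with $\beta=\mu$. Add the resulting set $C$ as papers without bids, with the weights as their costs.

Combining $\bP^0$ with $\bE^0$ shows that $\MMS_i\le K+\mu$ for every agent $i$. Combining $\bP^t$ with $\bE^t$ and any $k$-cover of $F_t$ shows that $\MMS_t\le K+\mu_t$ for every bidder $t$.

Suppose that $\bX$ is an MMS assignment. Then $c(X_i\cap C)\le K+\mu$ for all $i$. By Lemma~\ref{lem:rigid}, the papers in $C$ are assigned according to a reordering of some $\bP^t$.

If $t=0$, then all but $k$ bundles have height $\mu$. One of the $k+1$ bidders receives such a bundle, and its cost $K+\mu$ exceeds her maximin share.

Now let $t\ge1$. Say that an agent \emph{pays for} a paper if she receives it without having bid on it. The holder of $P^t_j$ pays for papers in $F$ of total cost at most
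\[
\mu-h^t_j=c(E^t_j)+(\mu-\mu_t)<c(E^t_j)+1.
\]
Costs in $F$ are integers, so this total is at most $c(E^t_j)\le2k+1$. Every paper in $F$ costs at least $k+1$, so she pays for at most one of them. That paper can belong to $F_1\cup\dots\cup F_t$ only if $E^t_j$ contains a paper of $F_1\cup\dots\cup F_{t-1}$.

Let $\sigma=m_1+\dots+m_{t-1}$. Exactly $k\sigma$ bundles $E^t_j$ contain a paper of $F_1\cup\dots\cup F_{t-1}$. On the other hand, each of the $\sigma+m_t$ papers in $F_1\cup\dots\cup F_t$ is paid for by at least $k-1$ agents. Hence $(k-1)(\sigma+m_t)\le k\sigma$, that is,
\[
(k-1)m_t\le\sigma.
\]
For $t\le k-1$ this reads $k-1\le t-1$. For $t=k$ it reads $2(k-1)\le k-1$. For $t=k+1$ it reads $4(k-1)\le k+1$. All three are false when $k\ge2$.
\end{proof}

\section{Conclusion and Open Problems}

Agreement on inherent values does not guarantee MMS allocations, either for goods or for chores that need several agents. For goods, the approval domains that guarantee MMS for every number of agents are exactly the domino-free ones.

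Three questions remain. First, we have not determined the least number of agents in a counterexample for goods. By~\cite{BRSW} and Theorem~\ref{thm:goods}, it lies between $4$ and $13$. Second, our instances miss the maximin shares by a very small fraction, and the best approximation ratio for restricted instances is unknown. Third, we do not know whether domino-free instances always have an allocation that is both MMS and EFX, which would be a counterpart for goods of the theorem in~\cite{LWZ}.

\end{document}
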